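\documentclass[10pt,nofootinbib,onecolumn,amsfonts,amssymb,amsmath,aps,pra]{revtex4-2}
\usepackage{mathtools,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Minimax-Optimal Aggregation without Descent Alignment\\
for Quantum Federated Learning with Unknown Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clients in quantum federated learning differ both in their data and in the covariance of their gradient noise.
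Emori, Uchihara, and Tokunaga proved that precision-weighted aggregation converges to an error floor if the aggregated direction is assumed to be a descent direction, an assumption that can fail under arbitrarily weak data heterogeneity.
We remove this assumption and the accompanying condition on the metric.
Our protocol learns its weights by recursive regression and is given no bound on the heterogeneity.
It attains the bias--variance trade-off available to a server that knows the heterogeneity, with an additional error that depends only logarithmically on the dimension and the condition number.
We prove that this trade-off is minimax optimal up to a universal constant for every family of covariance matrices, commuting or not, once the family is replicated in high dimension.
The lower bound covers all randomized protocols and uses only additive Gaussian noise.
When the client Hessians are similar, the same protocol automatically attains a faster rate, which is optimal up to one logarithm.
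\end{abstract}
\maketitle

\section{Introduction}
In federated learning a server trains one model from gradient information supplied by clients that keep their data private~\cite{McMahan}.
In quantum federated learning (QFL) the gradients come from measurements on different devices, and their accuracy varies with the shot budget and the error rate.
Weighting the clients by data size gives an unbiased gradient whose variance is dominated by the worst devices.
Weighting them by precision minimizes the variance but changes the objective.

Emori, Uchihara, and Tokunaga~\cite{EUT} proposed a matrix-valued precision rule, QFedQGT, and proved that it converges to an error floor under the Polyak--{\L}ojasiewicz (PL) inequality.
Their theorem excludes the effect of the changed objective by assuming \emph{descent alignment}.
We ask what can be guaranteed without that assumption by a server that, like theirs, knows the noise of each device but not how much the data differ.

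Other recent QFL analyses give upper bounds with residual noise or bias terms~\cite{Ngo,Nanayakkara}.
In classical optimization, the trade-off obtained by tuning fixed weights to a \emph{known} heterogeneity follows from the analysis of biased stochastic gradients~\cite{Ajalloeian}.
For personalized learning with scalar weights it was developed by Chayti \emph{et al.}~\cite{Chayti} and, with lower bounds, by Even \emph{et al.}~\cite{Even}.
References~\cite{Chayti,Aux} also correct the bias by a moving average when the Hessians are similar, and Refs.~\cite{Tupitsa,Philippenko} choose scalar weights from data.
Lower bounds for unequal noise levels or computation speeds appear in Refs.~\cite{ChenWeiLuo,Tyurin}.
In particular, Tyurin~\cite{Tyurin} shows that similarity cannot remove the variance of unbiased averaging at very high accuracy.
For one client, Ou and Wang~\cite{OuWang} show that the condition number must multiply the variance under the PL inequality, using state-dependent noise made of rare large values.
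These works do not determine the optimal error as a function of the covariance matrices and the heterogeneity.

\paragraph{Contributions.}
(i) We give a protocol that converges without descent alignment, without metric regularity, and without knowledge of the heterogeneity (Theorem~\ref{thm:upper}).
The cost of learning the weights is set by the operator norm of the noise covariance, whereas the bound for federated averaging contains the trace times the condition number.
(ii) Under the remaining four hypotheses of Ref.~\cite{EUT}, we prove a matching high-dimensional lower bound for arbitrary covariance matrices and Gaussian noise (Theorem~\ref{thm:lower}).
(iii) We show that the same protocol exploits an unknown Hessian similarity, optimally up to a logarithm of the condition number.

\section{Preliminaries}
\subsection{Federated learning with noisy gradients}
There are $K$ clients with differentiable losses $f_k:\R^d\to\R$ and data shares $p_k>0$ summing to one.
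The objective is $F=\sum_kp_kf_k$, with minimum $F^*$.
In each of $T$ rounds a \emph{protocol} chooses one point for each client, using all earlier answers and its own randomness.
Client $k$ returns $\nabla f_k+\xi_k$ at its point, and the protocol finally outputs $\widehat\theta$.
Local training is included by counting each local step as a round.

The noise $\xi_k$ has covariance at most a known matrix $V_k\succ0$.
In the depolarizing model of Ref.~\cite{EUT}, $V_k=\sigma_k^2\openone$ with $\sigma_k^{-2}=M_k(1-p_k^{\rm dep})^2$, where $M_k$ is the shot count and $p_k^{\rm dep}$ the error rate.
We write
\begin{equation}
\bar V=\sum_kp_k^2V_k,\qquad \nu=\norm{\bar V}_{\rm op}.
\end{equation}
Unmarked norms are Euclidean or Frobenius norms.
The letters $c,C$ denote positive universal constants that may change between occurrences.

\subsection{Precision weighting and descent alignment}
QFedQGT preconditions each gradient with a Bures metric $G_k$ and combines the results with the weights $A_k^{\rm opt}=(\sum_j\Lambda_j)^{-1}\Lambda_k$, where $\Lambda_k=G_kV_k^{-1}G_k$.
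Theorem~1 of Ref.~\cite{EUT} assumes (A1)--(A4) of Sec.~\ref{sec:conv}, bounds (A5) on the metrics and weights, and the alignment condition
\begin{equation}
\text{(A6)}\qquad \Big\langle\nabla F,\sum_kA_k^{\rm opt}G_k^{-1}\nabla f_k\Big\rangle\ge c_{\rm a}\norm{\nabla F}^2,\qquad c_{\rm a}>0.
\end{equation}
For an initial gap $\Delta$ and a sufficiently small step $\eta$, it bounds the expected error by
\begin{equation}
(1-c_{\rm a}\eta\mu)^T\Delta+\frac{L\eta}{2c_{\rm a}\mu}\Big(\zeta_{\rm eff}^2+\Tr\big[(\textstyle\sum_k\Lambda_k)^{-1}\big]\Big),
\label{eq:old}
\end{equation}
where $\zeta_{\rm eff}$ is a multiple of the heterogeneity $\zeta$.

Small heterogeneity does not imply (A6).
Take $d=1$, $K=2$, $p_k=1/2$, $G_k=1$, $V_1<V_2$, and $f_{1,2}=(\theta\mp\zeta)^2/2$ with any $\zeta>0$.
Then $F'(\theta)=\theta$, while the mean aggregated direction is $\theta-a\zeta$ with $a=(V_2-V_1)/(V_1+V_2)$.
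Thus (A6) fails on $(0,a\zeta)$.
The mean iterate tends to $a\zeta$, so the limiting error is at least $a^2\zeta^2/2$ however small $\eta$ is.
Removing (A6) therefore requires a different rule.

\subsection{The variance profile}
For a tuple $A=(A_1,\dots,A_K)$ of $d\times d$ matrices, write $Ag=\sum_kA_kg_k$ and
\begin{equation}
\cV(A)=\sum_k\Tr(A_kV_kA_k^\top),\qquad
\chi(A)=\max\Big\{\norm{Ab}:\ \sum_kp_kb_k=0,\ \frac1K\sum_k\norm{b_k}^2\le1\Big\}.
\end{equation}
We call $A$ a \emph{weighting} if $\sum_kA_k=\openone$.
Then $\cV(A)$ is its variance, and the seminorm $\chi(A)$ is its largest bias per unit of heterogeneity.
The \emph{variance profile} is the value of the convex program
\begin{equation}
v(r)=\min\{\cV(A):\ A\text{ a weighting},\ \chi(A)\le r\},\qquad 0\le r\le\infty.
\label{eq:profile}
\end{equation}
It is nonincreasing.
At $r=0$ the only weighting is federated averaging, $A_k=p_k\openone$, so $v(0)=\Tr\bar V\le d\nu$.
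The least value $v(\infty)=\Tr[(\sum_kV_k^{-1})^{-1}]$ is attained by $A_k=(\sum_jV_j^{-1})^{-1}V_k^{-1}$.
We denote the value of $\chi$ at this last weighting by $r_\infty$, so that $v(r)=v(\infty)$ for $r\ge r_\infty$.

\section{Proposed method}
\label{sec:method}
The server starts from the federated average and learns a correction that cancels its noise.
It uses $p_k$, $V_k$, $T$, and the smoothness and PL constants $L\ge\mu$.
Put $\varkappa=L/\mu$, and let $N=2^J$ be the least power of two with $N\ge128\varkappa$.

The work is divided into stages with iterates $\theta_0,\dots,\theta_N$ and a batch size $B$.
Let $g_t=(g_{1,t},\dots,g_{K,t})$ collect the client means over $B$ rounds at $\theta_t$.
A stage begins by collecting $g_t$ for $-2N+2\le t<0$, with $\theta_t=\theta_0$.

\subsection{A dictionary of corrections}
Let $I=\lceil\log_2(2\varkappa d)\rceil$.
For $0\le i\le I$, let $A^{(i)}$ minimize $\chi$ among the weightings of variance at most $v_i=\max\{2^{-i}v(0),v(\infty)\}$.
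Thus $A^{(0)}$ is federated averaging, and we write $\bar g_t=A^{(0)}g_t$.
If $i(r)$ is the largest $i\le I$ with $v_i\ge v(r)$, then
\begin{equation}
\chi(A^{(i(r))})\le r,\qquad \cV(A^{(i(r))})\le2v(r)+\nu/\varkappa.
\label{eq:net}
\end{equation}
The first bound holds because the minimizer in \eqref{eq:profile} is feasible.
The second follows from $v_i\le2v_{i+1}$ if $i(r)<I$, and from $v_I\le\max\{\nu/\varkappa,v(\infty)\}$ otherwise.

Slowly varying and rapidly varying parts of the gradient may call for different weights, as in complementary filtering~\cite{Higgins}.
With the delay operator $(zu)_t=u_{t-1}$, define
\begin{equation}
H_n=\frac1n\sum_{s<n}z^s,\qquad
Q_j=(1-H_{2^{j+1}})^2-(1-H_{2^j})^2\quad(0\le j<J),\qquad
Q_J=1-(1-H_N)^2.
\end{equation}
These polynomials have degree at most $2N-2$, and $\sum_{j=0}^JQ_j=1$.
The dictionary at step $t$ is the $d\times D$ matrix $X_t$, with $D=I(J+1)$, whose columns are
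\begin{equation}
\big(Q_j(A^{(i)}-A^{(0)})g\big)_t,\qquad 1\le i\le I,\quad 0\le j\le J.
\end{equation}

\subsection{Aggregation by recursive regression}
After forming $X_t$, the server spends $B$ more rounds at $\theta_t$ to obtain a fresh federated average $y_t$.
It then sets
\begin{equation}
\beta_t=\argmin_{\beta\in\R^D}\Big\{\frac\nu B\norm\beta^2+\sum_{s=0}^t\norm{\bar g_s+X_s\beta-y_s}^2\Big\},\qquad
\widehat g_t=\bar g_t+X_t\beta_t,\qquad
\theta_{t+1}=\theta_t-\frac{\widehat g_t}{32L}.
\label{eq:update}
\end{equation}
The noise of $y_t$ enters only through $D$ inner products, which is why the operator norm replaces the trace below.
The same effect underlies shrinkage between biased and unbiased estimators~\cite{Green,Blanchard}.
The next proof uses the standard leader and log-determinant arguments of online regression~\cite{Vovk,Azoury}.

\begin{proposition}[Comparison with any fixed correction]
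\label{prop:reg}
Assume \textup{(A3)} below, and let $\Gamma_t=(\nu/B)\openone+\sum_{s=0}^tX_s^\top X_s$.
For every deterministic $\beta$, the sequence $u_t=\bar g_t+X_t\beta$ satisfies
\begin{equation}
\sum_{t=0}^{N-1}\Ex\norm{\widehat g_t-\nabla F(\theta_t)}^2\le
\sum_{t=0}^{N-1}\Ex\norm{u_t-\nabla F(\theta_t)}^2+\frac\nu B\norm\beta^2
+\frac2B\min\Big\{\nu\,\Ex\ln\det\frac{B\Gamma_{N-1}}\nu,\ N\Tr\bar V\Big\}.
\label{eq:reg}
\end{equation}
\end{proposition}

\begin{proof}
Write $y_t=\nabla F(\theta_t)+\varepsilon_t$.
Ridge fitting is a contraction, so $\norm{X_t\beta_t}^2\le\sum_{s\le t}\norm{y_s-\bar g_s}^2$ and $\widehat g_t-\nabla F(\theta_t)$ is square integrable.
We may assume the same of $u_t-\nabla F(\theta_t)$.

The minimum in \eqref{eq:update} increases at step $t$ by at least $\norm{\widehat g_t-y_t}^2$.
Hence $\sum_t\norm{\widehat g_t-y_t}^2\le\sum_t\norm{u_t-y_t}^2+\nu\norm\beta^2/B$.
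Expanding the squares gives \eqref{eq:reg} with $2\sum_t\Ex\ip{\varepsilon_t}{\widehat g_t-u_t}$ as the last term.

Let $P_t=X_t\Gamma_t^{-1}X_t^\top$, so that $0\preceq P_t\preceq\openone$.
Both $P_t$ and $\widehat g_t-u_t-P_t\varepsilon_t$ are determined before $y_t$ is drawn.
Therefore $\Ex\ip{\varepsilon_t}{\widehat g_t-u_t}\le\Ex\Tr(P_t\bar V)/B$, and $\Tr(P_t\bar V)\le\min\{\nu\Tr P_t,\Tr\bar V\}$.
Finally, $\Tr P_t=\Tr(\openone-\Gamma_t^{-1}\Gamma_{t-1})\le\ln\det\Gamma_t-\ln\det\Gamma_{t-1}$, which telescopes.
\end{proof}

\subsection{Protocol}
A stage performs \eqref{eq:update} for $t=0,\dots,N-1$ and returns a uniformly random one of $\theta_0,\dots,\theta_{N-1}$.
It uses at most $4NB$ rounds.
Starting at the origin, the protocol runs $n=\lfloor T/(8N)\rfloor$ stages, each from the output of the previous one.
The $i$th stage from the end uses $B=\lceil n/2^i\rceil$.
The batch sizes sum to at most $2n$, so at most $T$ rounds are used.
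If $n=0$, the protocol returns the origin.

\section{Convergence analysis}
\label{sec:conv}
Write $b_k=\nabla f_k-\nabla F$, and let $\Delta\ge F(0)-F^*$.

\begin{assumption}
\label{ass}
\textup{(A1)} $\nabla F$ is $L$-Lipschitz.
\textup{(A2)} $\norm{\nabla F}^2\ge2\mu(F-F^*)$, with $0<\mu\le L$.
\textup{(A3)} Given the past, the noises in a round are independent and centered, with covariances at most $V_k$.
\textup{(A4)} $K^{-1}\sum_k\norm{b_k(\theta)}^2\le\zeta^2$ for all $\theta$.
\textup{(A4$'$)} $K^{-1}\sum_k\norm{b_k(\theta)-b_k(\theta')}^2\le\delta^2\norm{\theta-\theta'}^2$ for all $\theta\ne\theta'$, with $0<\delta\le\infty$.
\end{assumption}

\noindent\emph{Scope of the assumptions.}
Conditions (A1)--(A4) are those of Ref.~\cite{EUT}.
Condition (A4$'$) is empty for $\delta=\infty$, so it adds no hypothesis.
For circuit losses with bounded second derivatives it holds with a finite $\delta$.
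The PL inequality is at best local for such losses, and we note that the one-stage gradient bound \eqref{eq:stage} does not use it.

With $\ell/\infty=0$, define
\begin{equation}
S(r)=\int_0^Lv\big(\max\{r,\ell/\delta\}\big)\,\mathrm d\ell,\qquad
\cE=\inf_{0\le r<\infty}\Big\{\frac{\zeta^2r^2}\mu+\frac{v(r)}{\mu T}+\frac{S(r)}{\mu^2T}\Big\}.
\label{eq:E}
\end{equation}
In the setting of Ref.~\cite{EUT}, where $\delta=\infty$, we have $S(r)=Lv(r)$.

\begin{theorem}[Convergence with unknown heterogeneity]
\label{thm:upper}
Under Assumption~\ref{ass}, the protocol of Sec.~\ref{sec:method}, which uses none of $\zeta$, $\delta$, and $\Delta$, satisfies
\begin{equation}
\Ex[F(\widehat\theta)-F^*]\le C\Big(\Delta e^{-c\mu T/L}+\cE+\frac{\cR}{\mu T}\Big),
\label{eq:upper}
\end{equation}
where $\cR=\min\{\nu\cL^3,\ \varkappa\Tr\bar V\}$ and $\cL=\ln(3\varkappa d+T\zeta^2r_\infty^2/\nu)$.
\end{theorem}

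For the lower bound we replicate the covariances, setting $V_k^{(m)}=V_k\otimes\openone_m/m$ on $\R^{dm}$.
This leaves the profile $v$ unchanged.
Indeed, $A\otimes\openone_m$ has the same $\chi$ and $\cV$ as $A$.
Conversely, each of the $m$ diagonal blocks of a weighting on $\R^{dm}$ is a weighting on $\R^d$ with no larger $\chi$, and one of them has no larger $\cV$.

Let $\cE_-$ be defined by \eqref{eq:E} with $S(r)$ replaced by
\begin{equation}
S_-(r)=\sup_{0<\ell\le L}\ell\,v\big(\max\{r,\ell/\delta\}\big).
\end{equation}
Monotonicity of $v$, and splitting the integral at $\mu$, give $S_-\le S\le\mu v+S_-\ln\varkappa$.
Hence
\begin{equation}
\cE_-=\cE\quad\text{if }\delta=\infty,\qquad\qquad \cE_-\le\cE\le(2+\ln\varkappa)\,\cE_-\quad\text{for every }\delta.
\end{equation}

\begin{theorem}[Lower bound for arbitrary covariance matrices]
\label{thm:lower}
Fix $p_k$, $V_k\succ0$, $L\ge\mu>0$, $\Delta>0$, $\zeta\ge0$, $\delta\in(0,\infty]$, and $T\ge1$.
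For all sufficiently large even $m$ and every randomized protocol with $T$ rounds on $\R^{dm}$, there are losses satisfying Assumption~\ref{ass} and $F(0)-F^*\le\Delta$, with independent additive noises $\mathcal N(0,V_k^{(m)})$, such that
\begin{equation}
\Ex[F(\widehat\theta)-F^*]\ge c\min\{\Delta,\cE_-\}.
\end{equation}
This holds even if the protocol knows $\zeta$ and $\delta$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper}--\ref{app:lower}.
We discuss four consequences.

\paragraph{(i) The minimax rate under \textup{(A1)--(A4)}.}
Replication divides $\nu$ by $m$ and preserves $r_\infty$, so $\cR\to0$ as $m\to\infty$.
Suppose $\cE\le\Delta$ and $T\ge C\varkappa\ln(2\Delta/\cE)$.
Then the minimax error in high dimension is, up to universal constants,
\begin{equation}
\min_{\sum_kA_k=\openone}\Big\{\frac{\zeta^2\chi(A)^2}{\mu}+\frac{L}{\mu^2T}\sum_k\Tr(A_kV_kA_k^\top)\Big\},
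\label{eq:minimax}
\end{equation}
and our protocol attains it without knowing $\zeta$.
For known $\zeta$, an upper bound of this form follows from the standard analysis of biased gradients~\cite{Ajalloeian,Chayti}.
The new statements are its optimality and its attainment for unknown $\zeta$.
In the depolarizing model, the last term of \eqref{eq:upper} is at most $\cE$ as soon as $\varkappa d\ge\cL^3(\sum_kp_k^2\sigma_k^2)(\sum_k\sigma_k^{-2})$.

\paragraph{(ii) Comparison with the two fixed rules.}
Taking $r=0$ bounds the last two terms of \eqref{eq:upper} by $CL\Tr\bar V/(\mu^2T)$, the usual bound for federated averaging.
The error therefore tends to zero for every $\zeta$.

For $\zeta=0$ we have $\cE\le2Lv(\infty)/(\mu^2T)$.
Suppose that $P=\sum_kA_k^{\rm opt}G_k^{-1}$ satisfies $\ip x{Px}\ge c_{\rm a}\norm x^2$, which is (A6) in every direction.
The weighting $(P^{-1}A_k^{\rm opt}G_k^{-1})_k$ then shows that $v(\infty)\le c_{\rm a}^{-2}\Tr[(\sum_k\Lambda_k)^{-1}]$.
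Thus $\cE$ is at most four times the floor in \eqref{eq:old} whenever $c_{\rm a}\eta\mu T\ge1$.
On instances with $\zeta>0$ that happen to satisfy (A6), the bound \eqref{eq:old} can be smaller than \eqref{eq:minimax}, because (A6) asserts that the bias is harmless.

\paragraph{(iii) Similar Hessians.}
Since $S(0)\le\delta r_\infty v(0)+Lv(\infty)$, for every $\zeta$ we have
\begin{equation}
\cE\le\Big(1+\frac{\delta r_\infty}\mu\Big)\frac{\Tr\bar V}{\mu T}+\frac L{\mu^2T}\Tr\Big[\Big(\sum_kV_k^{-1}\Big)^{-1}\Big].
\end{equation}
If $\delta r_\infty\le\mu$, the condition number multiplies only the precision-weighted variance.
This gains up to a factor of order $\varkappa$ over the bound for federated averaging.
The surviving term $\Tr\bar V/(\mu T)$ is consistent with the obstruction in Ref.~\cite{Tyurin}.

\paragraph{(iv) The last term cannot be deleted in every dimension.}
This follows from the constrained-risk argument of Brown and Low~\cite{BrownLow}.
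Take $d=1$, $K=2$, $L=\mu=1$, $p_k=1/2$, Gaussian noise with $V_1=\varepsilon\le1$ and $V_2=4$, and the losses $f_1=\theta^2/2$ and $f_2=\theta^2/2-2s\theta/\sqrt T$.
With $Y=\sqrt T\,\widehat\theta$, the error is $(Y-s)^2/(2T)$.
If a protocol ignorant of $\zeta$ and $\Delta$ satisfied \eqref{eq:upper} without the last term, then $\Ex_{s=0}Y^2\le C\varepsilon$.
The likelihood ratio between $s$ and $0$ has second moment $e^{s^2}$, so $|\Ex_sY|\le(C\varepsilon e^{s^2})^{1/2}$.
Since $T\cE\le3$, letting $\varepsilon\to0$ would give $s^2\le C(s^2e^{-cT}+1)$.
This is false for large $s$ and $T$.

\section{Conclusion and outlook}
Descent alignment and metric regularity can be removed from the convergence theory of Ref.~\cite{EUT} by learning the aggregation weights.
Under the remaining hypotheses, Eq.~\eqref{eq:minimax} is the optimal statistical error in high dimension, and it can be reached with no knowledge of the heterogeneity.

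Three questions remain.
For finite $\delta$, the two bounds can differ by a factor of order $\ln\varkappa$.
We have not matched the exponential transient or the logarithms in $\cR$.
Finally, the lower bound concerns classical gradient reports for general smooth losses, as does the theorem of Ref.~\cite{EUT}.
It does not exclude gains from coherent access to the devices or from the structure of a particular circuit.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Fix $r\ge0$ and consider one stage, with expected initial gap $\Delta_{\rm in}$ and step $\eta=1/(32L)$.
Sums over $t$ run from $0$ to $N-1$.
The iterates are square integrable, by induction from (A1) and the first lines of the proof of Proposition~\ref{prop:reg}.

\paragraph{Step 1 (the comparator).}
Set $r_j=\max\{r,L/(2^j\delta)\}$ for $j<J$, set $r_J=r$, and let $A^{[j]}=A^{(i(r_j))}$.
Since $\sum_jQ_j=1$, the sequence $u=\sum_jQ_jA^{[j]}g$ has the form $u_t=\bar g_t+X_t\beta$ with $\norm\beta^2\le J+1$.
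Write $g_{k,t}=\nabla F(\theta_t)+b_{k,t}+\xi_{k,t}$, where $b_{k,t}=b_k(\theta_t)$.
Then
\begin{equation}
u_t-\nabla F(\theta_t)=A^{[J]}b_t+e_t+n_t,\qquad
e=\sum_{j<J}Q_j(A^{[j]}-A^{[J]})b,\qquad n=\sum_{j\le J}Q_jA^{[j]}\xi.
\label{eq:split}
\end{equation}
Because $\sum_kp_kb_{k,t}=0$, (A4) and \eqref{eq:net} give $\norm{A^{[J]}b_t}\le r\zeta$.

\paragraph{Step 2 (the filters).}
Let $|z|=1$ and $x=|1-z|>0$.
For every $a\ge1$ we have $|1-z^a|\le\min\{2,ax\}$, $|H_a|\le\min\{1,2/(ax)\}$, and $|1-H_a|\le ax/2$.
For $a=2^j$ with $j<J$, the factorization $Q_j=\frac12H_a(1-z^a)(2-H_a-H_{2a})$ gives
\begin{equation}
|Q_j|\le\min\{(2^jx)^2,\ 8/(2^jx)\}.
\end{equation}
Summing geometric series on either side of $2^jx=2$ yields
\begin{equation}
\sum_{j<J}\frac{|Q_j|}{2^jx}\le4+\frac83<7,\qquad \sum_{j<J}|Q_j|^{1/2}\le C.
\label{eq:sums}
\end{equation}
Let $\oint$ denote the mean over the unit circle.
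Since $x$ is comparable to $|\arg z|$, we have $\oint|Q_j|^{3/2}\le C2^{-j}$ for $j<J$.
Also $Q_J=H_N(2-H_N)$, so $\oint|Q_J|^2\le9/N$.

\paragraph{Step 3 (the drift).}
If $r_j=r$, then $A^{[j]}=A^{[J]}$.
Hence $e=0$ when $\delta=\infty$, and in general $\chi(A^{[j]}-A^{[J]})\le2L/(2^j\delta)$.
For $j<J$ the polynomial $Q_j$ is divisible by $1-z$, so $e$ is a causal filter applied to the increments $b_t-b_{t-1}$.
These vanish for $t\le0$, have zero $p$-weighted mean, and have root mean square over $k$ at most $\delta\eta\norm{\widehat g_{t-1}}$.
By \eqref{eq:sums}, the gain of the filter on such inputs is at most $14L/\delta$ at every frequency.
Parseval's identity gives, for every realization,
\begin{equation}
\sum_t\norm{e_t}^2\le(14L\eta)^2\sum_t\norm{\widehat g_t}^2.
\label{eq:drift}
\end{equation}

\paragraph{Step 4 (the noise).}
The stacked noises $\xi_t$ are martingale differences with conditional covariance at most $\operatorname{diag}(V_1,\dots,V_K)/B$, and the filter defining $n$ is deterministic.
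Parseval's identity and the triangle inequality for $\cV^{1/2}$ give
\begin{equation}
\Ex\norm{n_t}^2\le\frac1B\oint\Big(\sum_{j\le J}|Q_j|\,\cV(A^{[j]})^{1/2}\Big)^2
\le\frac CB\sum_{j\le J}2^{-j}\cV(A^{[j]}).
\end{equation}
For the second inequality, separate $j=J$, apply Cauchy--Schwarz with $|Q_j|=|Q_j|^{1/4}|Q_j|^{3/4}$ to the rest, and use Step~2.
Monotonicity of $v$ gives $\sum_{j<J}2^{-j}v(r_j)\le2S(r)/L$.
By \eqref{eq:net} and $N<256\varkappa$,
\begin{equation}
\sum_t\Ex\norm{n_t}^2\le\frac CB\Big(v(r)+\frac{S(r)}\mu+\nu\Big).
\label{eq:noise}
\end{equation}

\paragraph{Step 5 (the cost of learning).}
Every $A^{(i)}$ has $\chi\le r_\infty$ and $\cV\le d\nu$.
The differences $A^{(i)}-A^{(0)}$ cancel the common part $\nabla F$, and the absolute coefficients of each $Q_j$ sum to at most $8$.
Each column of $X_t$ thus has second moment at most $C(r_\infty^2\zeta^2+d\nu/B)$.
By the arithmetic--geometric mean and Jensen inequalities, together with $NB\le T$ and $D\le C\cL^2$,
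\begin{equation}
\Ex\ln\det(B\Gamma_{N-1}/\nu)\le D\ln\big(1+CTr_\infty^2\zeta^2/\nu+CNd\big)\le C\cL^3.
\end{equation}
Also $\nu(J+1)\le C\cR$.
The last two terms of \eqref{eq:reg} therefore total at most $C\cR/B$.

\paragraph{Step 6 (one stage).}
Smoothness gives
\begin{equation}
\norm{\nabla F(\theta_t)}^2\le\frac2\eta\big(F(\theta_t)-F(\theta_{t+1})\big)-(1-L\eta)\norm{\widehat g_t}^2+\norm{\widehat g_t-\nabla F(\theta_t)}^2.
\end{equation}
Sum over $t$, apply Proposition~\ref{prop:reg}, and bound the square of \eqref{eq:split} by three times the sum of the three squares.
The drift \eqref{eq:drift} is absorbed because $3(14L\eta)^2<1-L\eta$.
Since $2/(\eta N)\le\mu/2$, Eq.~\eqref{eq:noise} and Step~5 show that the output of the stage obeys
\begin{equation}
\Ex\norm{\nabla F(\theta_{\rm out})}^2\le\frac\mu2\Delta_{\rm in}+3\zeta^2r^2+\frac{CY}{NB},\qquad Y=v(r)+\frac{S(r)}\mu+\cR.
\label{eq:stage}
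\end{equation}

\paragraph{Step 7 (all stages).}
By (A2), the expected gap after the stage is at most $\Delta_{\rm in}/4+3\zeta^2r^2/(2\mu)+CY/(\mu NB)$.
If there are $n\ge1$ stages, the final gap is at most
\begin{equation}
4^{-n}\Delta+\frac{2\zeta^2r^2}\mu+\frac{CY}{\mu Nn}\sum_{i\ge1}4^{1-i}2^i.
\end{equation}
Now use $Nn\ge T/16$ and $N<256\varkappa$, and take the infimum over $r$, on which the protocol does not depend.
If $n=0$, then $T<2048\varkappa$ and the first term of \eqref{eq:upper} suffices.\hfill$\square$

\section{Least favourable client gradients}
\label{app:keys}
We convert the dual solution of \eqref{eq:profile} into a Gaussian prior, a method familiar from linear estimation over ellipsoids~\cite{Juditsky}.

\begin{lemma}
\label{lem:dual}
For $0<r\le\infty$ there are $d\times d$ matrices $W_k$, with $W=\sum_kp_kW_k$, such that
\begin{equation}
\norm W=1,\qquad \frac1K\sum_k\norm{W_k-W}^2\le\frac1{r^2},\qquad \sum_kW_k^\top V_k^{-1}W_k\preceq\frac{\openone}{v(r)}.
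\end{equation}
\end{lemma}

\begin{proof}
Regard $A$ as a $d\times Kd$ matrix.
Let $V=\operatorname{diag}(V_1,\dots,V_K)$, let $E$ be the column of $K$ identity matrices, and let $\Pi$ project orthogonally onto $\{b:\sum_kp_kb_k=0\}$.
The constraints of \eqref{eq:profile} are $AE=\openone$ and $KA\Pi A^\top\preceq r^2\openone$.
Federated averaging is strictly feasible, so the minimizer $A$ has multipliers $\Theta\succeq0$ and $\Omega$ with
\begin{equation}
VA^\top+K\Pi A^\top\Theta=E\Omega,\qquad KA\Pi A^\top\Theta=r^2\Theta.
\end{equation}
For $r=\infty$, omit all terms containing $\Theta$.
Multiplying the first equation by $A$ gives $\Omega=AVA^\top+r^2\Theta\succ0$, so $\Tr\Omega\ge v(r)$.

Let $W_k$ be the blocks of $VA^\top\Omega^{-1/2}/\sqrt{\Tr\Omega}$.
Then $W=\Omega^{1/2}/\sqrt{\Tr\Omega}$, and the $W_k-W$ are the blocks of $-K\Pi A^\top\Theta\,\Omega^{-1/2}/\sqrt{\Tr\Omega}$.
Using $r^2\Theta\preceq\Omega$ twice,
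\begin{equation}
\frac1K\sum_k\norm{W_k-W}^2=\frac{r^2\Tr(\Theta\Omega^{-1}\Theta)}{\Tr\Omega}\le\frac{\Tr\Theta}{\Tr\Omega}\le\frac1{r^2}.
\end{equation}
Finally, $\sum_kW_k^\top V_k^{-1}W_k=\Omega^{-1/2}AVA^\top\Omega^{-1/2}/\Tr\Omega\preceq\openone/v(r)$.
\end{proof}

Write $m=2h$.
A \emph{key for $r$} consists of $u_k=W_kZ$ and $u=WZ$, where $Z\in\R^{d\times h}$ has independent $\mathcal N(0,1/h)$ entries.
The key is \emph{regular} if
\begin{equation}
0.9\le\norm u\le2,\qquad \frac1K\sum_k\norm{u_k-u}^2\le\frac2{r^2}.
\end{equation}
By the law of large numbers, this has probability tending to one as $m\to\infty$.

\begin{lemma}
\label{lem:hide}
Fix integers $n\ge0$ and $n'\ge1$, and $\gamma>0$ with $n\gamma^2\le v(r)/128$.
For each $k$, an observer receives $n$ samples $\gamma u_k+\xi_k$, where all noise columns are independent with law $\mathcal N(0,V_k/m)$.
It then chooses $n'$ matrices $q$ of norm at most one in succession, and learns all $\ip{u_k}q$ after each choice.
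As $m\to\infty$, the probability that every choice has $\ip uq<1/4$ tends to one, uniformly over randomized observers.
\end{lemma}

\begin{proof}
Write $Z=\widehat Z+Z'$, where $\widehat Z$ is the conditional mean given the samples.
Each column of $Z$ has prior precision $h\openone$, and the samples add at most $mn\gamma^2\openone/v(r)\preceq h\openone/64$.
The columns of $\widehat Z$ are therefore independent centered Gaussians of covariance at most $\openone/(65h)$.
Hence $\|W\widehat Z\|\le1/8$ with probability tending to one.

The residual $Z'$ is independent of the samples.
It is the image of a standard Gaussian vector $\mathcal G$ under a linear map of norm at most $h^{-1/2}$.
Each number $\ip{W_kZ'}q$ is thus the inner product of $\mathcal G$ with an adaptively chosen vector of norm at most $\norm{W_k}h^{-1/2}$.
Orthogonalize these $Kn'$ vectors in order.
Each new coordinate of $\mathcal G$ is conditionally standard normal, so the projection of $\mathcal G$ onto their span has mean square at most $Kn'$.
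All these numbers, and hence their averages $\ip{WZ'}q$, tend to zero in probability, uniformly over observers.
\end{proof}

\section{A chain of locks}
\label{app:chain}
We build a PL function whose minimization requires $N$ keys in succession.
In this appendix and the next, $N$ denotes the length of the chain.
Chains, random frames, and soft projections come from Carmon \emph{et al.}~\cite{Carmon}, and smooth progress indicators from Arjevani \emph{et al.}~\cite{Arjevani}.
A PL version is in Ref.~\cite{OuWang}.
Gates that test correlation with a dense hidden vector occur in finite-sum lower bounds; see Ref.~\cite{Zhou} and the references there.
Here all keys are tested in one common register, so that a fixed additive noise conceals each of them.

Fix smooth functions with the following properties.
The function $\psi$ is nondecreasing, vanishes on $(-\infty,1/4]$, and equals one on $[1/2,\infty)$.
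The function $\phi\ge0$ is supported in $[-1/4,1/4]$, and $(t-1)^2/2+\phi(t)=1$ for $|t|\le1/8$.
The function $\tilde\phi$ takes values in $[0,1]$, equals one on $[-1/4,1/4]$, and is supported in $[-3/8,3/8]$.
Fix $0<\alpha\le1/100$ with $4\alpha\sup|\tilde\phi'|\le1/8$.

Given keys $(u_i,u_{i,1},\dots,u_{i,K})$ for $1\le i\le N$, define, for $y\in\R^N$ and $\norm q\le1$,
\begin{align}
\tau_i(y)&=\sum_{j<i}\psi(1-y_j),\qquad a_i(y)=1-\psi(\tau_i(y)),\\
\Psi_k(y,q)&=\sum_{i=1}^N\Big[\frac{(y_i-1)^2}2+\phi(y_i)\Big]
-\sum_{i=1}^Na_i(y)\Big[\phi(y_i)\psi(\ip{u_i}q)+\alpha\tilde\phi(y_i)\big(2+\ip{u_{i,k}}q\big)\Big].
\label{eq:Psi}
\end{align}
The average $\Psi=\sum_kp_k\Psi_k$ has the same form with $u_i$ in place of $u_{i,k}$.

Split a point of $\R^{d\times m}$ into two halves $w,x\in\R^{d\times h}$, and let $U$ be a $dh\times N$ matrix with orthonormal columns.
Put $\rho_R(x)=x/\sqrt{1+\norm x^2/R^2}$ and $e_R(x)=(\norm x-R)_+$.
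With $R$ a sufficiently large universal multiple of $\sqrt N$, define
\begin{equation}
\Phi_k(w,x)=\Psi_k(y,q)+\tfrac12e_R(x)^2+\tfrac12e_1(w)^2,\qquad y=U^\top\rho_R(x),\quad q=\rho_1(w),\qquad \Phi=\sum_kp_k\Phi_k.
\end{equation}

\begin{lemma}
\label{lem:chain}
There is a universal $C_0\ge1$ such that, for regular keys for $r$, the gradient $\nabla\Phi$ is $C_0$-Lipschitz, $\min\Phi=0$, $\Phi(0)\le N$, and
\begin{equation}
\tfrac14\norm{y-\bm1}^2\le\Phi\le C_0N\norm{\nabla\Phi}^2.
\label{eq:chainPL}
\end{equation}
Moreover, the root mean squares over $k$ of $\norm{\nabla(\Phi_k-\Phi)}$ and $\norm{\nabla^2(\Phi_k-\Phi)}_{\rm op}$ are at most $C_0/r$ at every point.
\end{lemma}

\begin{proof}
\emph{Derivative bounds.}
The $i$th term of the second sum in \eqref{eq:Psi} is supported in $\{\tau_i\le1/2,\ |y_i|\le3/8\}$.
These closed sets are disjoint, since $|y_i|\le3/8$ forces $\tau_j\ge1$ for $j>i$.
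A nonnegative function with bounded second derivative satisfies $(\psi')^2\le C\psi$.
Hence $\norm{\nabla\tau_i}^2\le C\tau_i\le C$ on the $i$th set, while $\nabla^2\tau_i$ is diagonal and bounded.
It follows that
\begin{equation}
\norm{\nabla^2\Psi}_{\rm op}\le C,\qquad \norm{\nabla_q\Psi}\le C,\qquad \norm{\nabla_y\Psi-y}\le C\sqrt N\le R/2.
\label{eq:der}
\end{equation}
Likewise, the first two derivatives of $\Psi_k-\Psi$ are bounded by $C\norm{u_{i,k}-u_i}$ on the $i$th set and vanish outside these sets.

We have $\norm{D\rho_R}_{\rm op}\le1$, $\norm{D^2\rho_R}_{\rm op}\le C/R$, and $\norm{\nabla_y\Psi}\le2R$ for $\norm y\le R$.
The gradient of $e_R^2/2$ is $1$-Lipschitz.
The chain rule now gives the smoothness and heterogeneity bounds.

\emph{Values.}
The term containing $\alpha$ is at most $4\alpha$, and it occurs only if some $|y_i|\le3/8$.
Therefore $\Psi\ge\norm{y-\bm1}^2/4$.
Taking $R\ge2\sqrt N$, we have $\Phi=0$ at $w=0$, $\rho_R(x)=U\bm1$.
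Also $\Phi(0)\le N$.

\emph{Three alternatives.}
At every $(y,q)$, at least one of the following holds:
(a) $\Psi=\norm{y-\bm1}^2/2$ in a neighbourhood;
(b) $\norm{\nabla_y\Psi}\ge1/8$;
(c) $\nabla_q\Psi=-tu_i$ for some $t\ge\alpha$ and some $i$ with $\ip{u_i}q<1/2$.
Indeed, (a) holds if all $y_i\ge3/4$.
Otherwise take the first $i$ with $y_i<3/4$, so that $a_i=1$.
Each $a_j$ is nondecreasing in $y_i$ and multiplies a nonnegative bracket in $\Psi$.
Thus
\begin{equation}
\partial_{y_i}\Psi\le y_i-1+\phi'(y_i)\big(1-\psi(\ip{u_i}q)\big)+\tfrac18.
\end{equation}
This gives (b) unless $|y_i|<1/4$ and $\ip{u_i}q<1/2$.
In that case only the $i$th term of the second sum is active, and (c) holds.

\emph{The soft projections.}
Let $R'>0$ and $\norm g\le C'R'$.
Suppose that $\norm x\le R'$ or $\ip g{\rho_{R'}(x)}\ge-\frac45\norm g\norm{\rho_{R'}(x)}$.
We claim that
\begin{equation}
\norm{D\rho_{R'}(x)g+\nabla\tfrac12e_{R'}(x)^2}^2\ge c\big(\norm g^2+e_{R'}(x)^2\big),
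\label{eq:soft}
\end{equation}
with $c$ depending only on $C'$.
If $\norm x\ge(1+2C')R'$, this follows from $e_{R'}\ge2\norm g$.
Otherwise the symmetric matrix $D\rho_{R'}(x)$ has eigenvalues in $[c,1]$ and has $x$ as an eigenvector.
The vector on the left is then $D\rho_{R'}(x)[g+\lambda\rho_{R'}(x)]$, where $\lambda\norm{\rho_{R'}(x)}\ge e_{R'}(x)$ and $\lambda=0$ for $\norm x\le R'$.
The angle condition proves the claim.

The claim always applies to $x$, with $R'=R$ and $g=U\nabla_y\Psi$.
For $\norm x>R$ we have $\norm{\rho_R(x)}\ge R/\sqrt2$.
The inner product $\ip g{\rho_R(x)}=\ip{\nabla_y\Psi}y$ is nonnegative if $\norm y\ge R/2$, by \eqref{eq:der}, and is at least $-\norm gR/2$ otherwise.
The claim applies to $w$, with $R'=1$ and $g=\nabla_q\Psi$, in case (a) because $g=0$, and in case (c) because $\frac45\cdot0.9/\sqrt2>\frac12$.

Consequently $\Phi\le C\norm{\nabla\Phi}^2$ in case (a), and $\norm{\nabla\Phi}\ge c$ in cases (b) and (c).
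In all cases, $\Psi\le C(N+\norm{\nabla_y\Psi}^2)$ and $e_1(w)\le\norm{\nabla_w\Phi}+C$.
With \eqref{eq:soft} for $x$, this gives $\Phi\le C(N+\norm{\nabla\Phi}^2)$, and \eqref{eq:chainPL} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\paragraph{Step 1 (parameters).}
Let $\epsilon=\min\{\Delta,\cE_-\}>0$.
Define $r$ by $\zeta^2r^2=\mu\epsilon/2$, with $r=\infty$ if $\zeta=0$.
The definition of $\cE_-$ gives
\begin{equation}
\mu v(r)+S_-(r)\ge\mu^2T\epsilon/2.
\label{eq:balance}
\end{equation}
Put $\gamma^2=c_1\mu\epsilon$, where $c_1$ is a sufficiently small universal constant.
Then $2\gamma^2/\mu\le\Delta$ and $2C_0\gamma/r\le\zeta$.

We construct a random instance such that, with probability at least $1/2$, it is admissible and the error is at least $c\gamma^2/\mu$.
Some fixed admissible instance then has this error with probability at least $1/2$, which proves the theorem.
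The construction depends on whether
\begin{equation}
\ell\,v\big(\max\{r,\ell/\delta\}\big)\ge\mu^2T\epsilon/8\qquad\text{for some }\ell\text{ with }4C_0^2\mu\le\ell\le L.
\label{eq:case}
\end{equation}

\paragraph{Step 2 (the quadratic case).}
Suppose that \eqref{eq:case} fails.
Then $S_-(r)\le4C_0^2\mu v(r)+\mu^2T\epsilon/8$, and \eqref{eq:balance} gives $T\gamma^2\le v(r)/128$ for small $c_1$.
Draw one key for $r$, and set $f_k(\theta)=\mu\norm\theta^2/2-\gamma\ip{u_k}w$, where $\theta=(w,x)$.
For a regular key this instance is admissible, because the $b_k$ are constant and the initial gap is at most $2\gamma^2/\mu$.

Up to known terms and independent noise, the answers are $T$ samples per client as in Lemma~\ref{lem:hide}.
With probability tending to one, the key is regular and the $w$ component of the output satisfies $\ip u{\widehat w}\le\norm{\widehat w}/4$.
The error is then at least $\norm{\mu\widehat w-\gamma u}^2/(2\mu)\ge(0.81-1/16)\gamma^2/(2\mu)$.

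\paragraph{Step 3 (scaling the chain).}
Suppose that \eqref{eq:case} holds, and put $r'=\max\{r,\ell/\delta\}$.
Let $N$ be the largest even integer not exceeding $\ell/(2C_0^2\mu)$, so that $N\ge\ell/(4C_0^2\mu)$.
Draw $N$ independent keys for $r'$ and an independent uniformly random frame $U$, and set
\begin{equation}
f_k(\theta)=\frac{C_0\gamma^2}\ell\,\Phi_k\Big(\frac{\ell\theta}{C_0\gamma}\Big).
\end{equation}
For regular keys, Lemma~\ref{lem:chain} shows that $F$ is $\ell$-smooth, satisfies (A2), and has initial gap at most $\gamma^2/(2\mu)$.
Its constants in (A4) and (A4$'$) are at most $C_0\gamma/r'\le\zeta$ and $\ell/r'\le\delta$.
The instance is therefore admissible.

We use rescaled coordinates from now on, so that each answer is $\gamma\nabla\Phi_k$ plus noise.
Adding idle rounds if needed, divide the run into $N/2$ epochs of $n=\lceil2T/N\rceil$ rounds.
By \eqref{eq:case}, for small $c_1$,
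\begin{equation}
(n-1)\gamma^2\le2T\gamma^2/N\le64C_0^2c_1v(r')\le v(r')/128.
\label{eq:snr}
\end{equation}

\paragraph{Step 4 (a reference run).}
Obtain $\Phi_k^{(i)}$ from $\Phi_k$ by setting $y_j=0$ for all $j\ge i$ and deleting the term that contains $\psi(\ip{u_i}q)$.
It involves only the first $i$ keys and the first $i-1$ columns of $U$.
By \eqref{eq:Psi}, it agrees with $\Phi_k$ on the open set
\begin{equation}
\mathcal O_i=\{\,|y_j|<1/8\text{ for all }j\ge i,\quad \ip{u_i}q<1/4\,\}.
\end{equation}
Consider a reference run with the same noise and protocol randomness, in which epoch $i$ is answered from $\Phi_k^{(i)}$.
If all its queries in each epoch $i$ lie in $\mathcal O_i$, then by induction it coincides with the true run.
We show that this event has probability tending to one as $m\to\infty$.

Take a reference query in epoch $i$ and an index $j\ge i$.
Condition on the first $i-1$ columns of $U$ and on all randomness other than $U$.
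The query is then fixed, and the $j$th column is uniform on the unit sphere of a space of dimension at least $dh-N$.
Hence $\Ex y_j^2\le R^2/(dh-N)\to0$.
The same bound holds for the output and $j>N/2$.
The number of queries does not depend on $m$, so a union bound handles all these coordinates.

For the key, condition instead on $U$, the other keys, and the earlier epochs, all of which are independent of the $i$th key.
Since $D\rho_1(w)=(1+\norm w^2)^{-1/2}(\openone-qq^\top)$, an answer in epoch $i$ is the sum of three parts.
The first is the noise.
The second is determined by the query and the number $\ip{u_{i,k}}q$.
The third is $t\gamma u_{i,k}$ in the $w$ component, where $t\in[-1,1]$ is determined by the query.

The observer of Lemma~\ref{lem:hide} can simulate this answer.
It takes an unused sample $Y=\gamma u_{i,k}+\xi_k$, forms $tY+\sqrt{1-t^2}\,\xi_k'$ with a fresh copy $\xi_k'$ of the noise, and generates the independent noise of the $x$ component itself.
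With $n-1$ samples per client it simulates the first $n-1$ rounds, and so produces all $Kn$ queries of the epoch with their correct joint law with the key.
By \eqref{eq:snr} and Lemma~\ref{lem:hide}, they all satisfy $\ip{u_i}q<1/4$ with probability tending to one.
A union bound over the epochs completes the step.

\paragraph{Step 5 (the error).}
All these estimates are uniform over protocols.
For large $m$, with probability at least $1/2$ all keys are regular and the true output has $|y_j|<1/8$ for every $j>N/2$.
Then \eqref{eq:chainPL} gives $\Phi\ge N/11$, and
\begin{equation}
F(\widehat\theta)-F^*\ge\frac{C_0\gamma^2N}{11\ell}\ge\frac{\gamma^2}{44C_0\mu}.
\end{equation}
This is the bound required in Step~1.\hfill$\square$

\end{document}
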